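# NESTEROV'S METHOD EXTENDS TO MONOTONE INCLUSIONS IF AND ONLY IF α > 5

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space setting, Attouch and Cabot sought an inertial proximal algorithm that converges for every maximally monotone operator and is accelerated for convex minimization. Their scheme draws its $\mathcal O(1/k^2)$ rate from proximal parameters of order at least $k^2$. We solve the problem with a fixed proximal parameter. For $\alpha>5$, we equip Nesterov's scheme, whose inertia behaves like $1-\alpha/k$, with a scalar test that never fails on a convex problem. The resulting algorithm keeps the optimal rate $\mathcal O(1/k^2)$ for convex values. It converges for every maximally monotone operator with a zero, with the optimal residual rate $\mathcal O(1/k)$. In infinite dimension, no such safeguard exists for $\alpha\le5$. Moreover, feedback is unavoidable: a method with prescribed coefficients that converges for all maximally monotone operators cannot improve the order of convergence of the proximal point algorithm on convex functions.

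*Key words and phrases.* Inertial proximal method; Nesterov acceleration; maximally monotone operators; Halpern iteration; Lyapunov analysis.

## 1. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space and $A:\mathcal H\to2^{\mathcal H}$ a maximally monotone operator, with resolvents $J_{\mu A}=(I+\mu A)^{-1}$. Given $\mu,\alpha>0$, the proximal form of Nesterov's method [25, 17] starts from $y_0=x_0$, $x_1=J_{\mu A}(y_0)$ and reads, for $k\ge1$,

$$
(\mathrm{IPA})_\alpha\qquad
\begin{cases}y_k=x_k+\alpha_k(x_k-x_{k-1})\\ x_{k+1}=J_{\mu A}(y_k),\end{cases}
\qquad \alpha_k=\frac{k-1}{k+\alpha-1}.
$$

We speak of a *convex problem* when $A=\partial\Phi$, where $\Phi$ is convex, lower semicontinuous, proper and has a minimizer. If moreover $\alpha>3$, the iterates converge weakly and $\Phi(x_k)-\min\Phi=o(1/k^2)$, see [15, 7]. For monotone operators the scheme can diverge, already for a planar rotation. We study whether a single algorithm can handle both situations.

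**1.1. (RIPA) and the size of the proximal parameter.** Following Attouch and Peypouquet [8], Attouch and Cabot [4, 3] considered

$$
(\mathrm{RIPA})\qquad y_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad x_{k+1}=(1-\rho_k)y_k+\rho_kJ_{\mu_kA}(y_k).
$$

By [3, Corollary 3.4], take $\alpha_k=1-\alpha/k$, $\rho_k=\beta/k^2$ and $\mu_k=ck^r$, with $\alpha\ge3$, $0<\beta<\alpha(\alpha-2)$ and $r\geq 2$. Then $(x_k)$ converges weakly whenever $A$ has a zero, and on convex problems the values at $\operatorname{prox}_{\mu_k\Phi}(x_k)$ converge at the rate $\mathcal O(1/k^2)$.

This rate is due to the growth of $\mu_k$. Indeed,

$$\Phi(\operatorname{prox}_{\mu\Phi}(x))-\min\Phi\le \frac{d(x,\operatorname{argmin}\Phi)^2}{2\mu},$$

so every bounded sequence enjoys it. The plain proximal point algorithm has the rate $\mathcal O(1/\sigma_k)$ [16], where

$$\sigma_k=\mu_1+\dots+\mu_k,$$

and with the same parameters this is $\mathcal O(1/k^3)$ or better. We therefore ask for acceleration with a *fixed* resolvent.

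**1.2. A safeguarded inertial algorithm.** We work with any nonexpansive map $T:\mathcal H\to\mathcal H$, the main example being $T=J_{\mu A}$. Write $v_k=x_k-x_{k-1}$, and start from $y_0=x_0$, $x_1=T(y_0)$, $s_0=0$. At step $k\ge1$, test whether

$$
(T_k)\qquad \frac{k(k-1)}2\|v_k\|^2+(\alpha-3)\big(s_{k-1}+(k-1)\|v_k\|^2\big)\le(\alpha-1)\|x_k-x_0\|^2 .
$$

The Safeguarded Inertial Proximal Algorithm is

$$
(\mathrm{SIPA})\quad
\begin{cases}
y_k=x_k+\dfrac{k-1}{k+\alpha-1}\,v_k,\quad s_k=s_{k-1}+(k-1)\|v_k\|^2&\text{if $(T_k)$ holds},\\[2mm]
y_k=x_k+\dfrac{\alpha-1}{k+\alpha-1}\,(x_0-x_k),\quad s_k=s_{k-1}&\text{otherwise},\\[2mm]
x_{k+1}=T(y_k).
\end{cases}
$$

Step $k$ is called *inertial* in the first case and *anchored* in the second. Each step evaluates $T$ once. The algorithm uses no function values, no tolerance and no estimate of the distance to the solutions.

The convex case is expressed by the descent rule

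$$
(D)\qquad 2\mu\big(\Phi(Ty)-\Phi(z)\big)\le\|y-z\|^2-\|Ty-z\|^2\qquad(y\in\mathcal H,\ z\in\operatorname{dom}\Phi).
$$

It holds for $T=\operatorname{prox}_{\mu\Phi}$. More generally, it holds for $T=\operatorname{prox}_{\mu\Psi}\circ(I-\mu\nabla f)$ and $\Phi=f+\Psi$, when $\Psi$ is convex, lower semicontinuous and proper, and $f$ is convex with $\frac1\mu$-Lipschitz gradient [10, Lemma 2.3].

**Theorem 1.1.** *Let $\alpha>5$, and let $T$ be nonexpansive with $S=\operatorname{Fix}T\ne\emptyset$. Let $(x_k)$ be generated by* (SIPA).

*(i) The sequence $(x_k)$ converges weakly to a point of $S$. For all $z\in S$ and $k\geq1$,*

$$\|x_k-z\|\le\frac{\alpha-1}{\alpha-5}\|x_0-z\|.$$

*(ii) For all $k\ge1$,*

$$\|x_k-Tx_k\|\le\|y_{k-1}-x_k\|\le\frac{18(\alpha-1)(\alpha-3)}{\alpha-5}\cdot\frac{d(x_0,S)}{k}.$$

*(iii) If $T$ satisfies $(D)$ and $S=\operatorname{argmin}\Phi$, then every step is inertial, and*

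$$\Phi(x_k)-\min\Phi\le\frac{(\alpha-1)\,d(x_0,S)^2}{\mu\,k(k+2\alpha-3)}.$$

For $T=J_{\mu A}$ we have $(y_{k-1}-x_k)/\mu\in Ax_k$, so (ii) gives $d(0,Ax_k)=\mathcal O(1/k)$. The orders in (ii) and (iii) are the best dimension-free ones, even for algorithms designed for only one of the two classes. See [27] for (ii), and apply the lower bound of [24] to the Moreau envelope for (iii). To our knowledge, no earlier algorithm was shown to combine them with convergence of the iterates.

**1.3. Two obstructions.** An *extension* of $(\mathrm{IPA})_\alpha$ is a rule with the following properties. It chooses $y_k$ as an arbitrary function of $k,x_0,\dots,x_k$, and sets $x_{k+1}=J_{\mu A}(y_k)$. On every convex problem it produces the same points $y_k$ as $(\mathrm{IPA})_\alpha$. Thus it may use unlimited memory and computation, but no additional evaluations of the resolvent.

**Theorem 1.2.** *Let $\dim\mathcal H=\infty$ and $\alpha>0$. There is an extension of $(\mathrm{IPA})_\alpha$ whose iterates converge weakly to a zero, for every starting point and every maximally monotone operator having a zero, if and only if $\alpha>5$.*

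The second obstruction concerns algorithms without feedback. A *prescribed method* is given by numbers $\mu_k>0$ and $\lambda_{k,i}\in\mathbb R$, independent of the problem, and reads

$$
y_k=x_0-\sum_{i=1}^{k-1}\lambda_{k,i}\,g_i,\qquad p_k=J_{\mu_kA}(y_k),\qquad g_k=\frac{y_k-p_k}{\mu_k}\qquad(k\ge1).\tag{1}
$$

This covers (RIPA) started at rest, with any parameter sequences. It also covers anchoring, correction terms and multistep inertia.

**Theorem 1.3.** *Let $\dim\mathcal H=\infty$ and $x_0=0$. Suppose that a prescribed method satisfies one of the following conditions.*

- *$(U_1)$ The sequence $(p_k)$ is bounded for every maximally monotone operator having a zero.*
- *$(U_2)$ We have $\lambda_{k,i}\ge0$ and $\sup_k\lambda_{k,i}<\infty$ for each $i$. Moreover, $(p_k)$ converges to a zero for every maximally monotone operator with relatively compact domain.*

*Let $(\varepsilon_k)$ be positive with $\liminf\sigma_k\varepsilon_k=0$. Then there is a Lipschitz convex function $\Phi$ having a minimizer such that $\min_{i\le k}\Phi(p_i)-\min\Phi$ is not $\mathcal O(\varepsilon_k)$.*

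Hence no tuning of inertia, relaxation and proximal parameters gives both general convergence and a better order than the proximal point algorithm.

**1.4. Links with continuous dynamics.** The following formal computation explains the number 5. Consider the system $\ddot x+\frac\alpha t\dot x+Ax\ni0$ of [29], started at rest, and put $s(t)=\int_0^t\tau\|\dot x(\tau)\|^2d\tau$.

If $A=\nabla\Phi$, one of the energies of [5] decreases whatever its reference point. Taking the final position as reference point eliminates $\Phi$ and gives

$$(\alpha-3)\,s(t)\le(\alpha-1)\|x(t)-x_0\|^2.$$

If $A$ is only monotone and $0\in Az$, then $h=\|x-z\|^2$ satisfies

$$t\dot h(t)+(\alpha-1)h(t)\le(\alpha-1)h(0)+2s(t).$$

The first inequality can be checked along the trajectory. Inserted into the second, it bounds $h$ when $2/(\alpha-3)<1$.

**1.5. Inertia, anchoring and safeguards.** Alvarez and Attouch [1] obtained convergence for monotone operators from a summability condition on the velocities, which can be enforced online; see also [23]. A summable tolerance fixed in advance may interrupt the inertia on convex problems. Heuristic restarts [26] do so by design. Attouch and László [6] added a Newton-like correction to the regularized scheme of [8], again with growing parameters. Safeguards for Anderson acceleration are studied in [19]. Lee, Ryu and Yun [21] accelerate strongly monotone problems given separate access to a gradient part and a remainder. Arjevani and Shamir [2] ruled out acceleration for stationary methods.

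The anchored step is Halpern's [18]. The residual rate $\mathcal O(1/k)$ for such schemes is due to [28, 22, 20]; see also [11]. Our estimate for consecutive anchored steps follows [28].

Monitoring Nesterov's method for a violation of convexity appears, for nonconvex minimization, in [13]. The use of $\|x_k-x_0\|$ in place of the unknown distance to the solutions appears in [14]. Our counterexamples use interpolation of first-order data, as in [30], and the coordinate-by-coordinate constructions of [24, 27].

## 2. CONVERGENCE OF (SIPA)

In this section $\alpha>5$, $\gamma=\alpha-1$ and $\alpha_k=(k-1)/(k+\gamma)$. Note that step 1 is always inertial.

**2.1. The anchor sequence.** Given $z\in\mathcal H$, set, for $k\geq0$,

$$h_k=\|x_k-z\|^2,\qquad \delta_k=\|y_k-z\|^2-h_{k+1},\qquad P_{k+1}=(k+\gamma)h_{k+1}-kh_k .$$

Thus

$$h_{k+1}=\frac{k}{k+\gamma}\,h_k+\frac{\gamma}{k+\gamma}\cdot\frac{P_{k+1}}\gamma.\tag{2}$$

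**Lemma 2.1.** *We have $P_1+\gamma\delta_0=\gamma h_0$ and, for $k\ge1$,*

$$
P_{k+1}+(k+\gamma)\delta_k=
\begin{cases}
P_k+(1+\alpha_k)(k-1)\|v_k\|^2&\text{if step $k$ is inertial},\\[1mm]
\gamma h_0-\dfrac{k\gamma}{k+\gamma}\|x_k-x_0\|^2&\text{if step $k$ is anchored.}
\end{cases}
$$

*Proof.* The left-hand side equals $(k+\gamma)\|y_k-z\|^2-kh_k$, which settles $k=0$. For an inertial step,

$$\|y_k-z\|^2=h_k+\alpha_k(h_k-h_{k-1})+\alpha_k(1+\alpha_k)\|v_k\|^2 .$$

For an anchored step, $y_k=(kx_k+\gamma x_0)/(k+\gamma)$, so

$$(k+\gamma)\|y_k-z\|^2=kh_k+\gamma h_0-\frac{k\gamma}{k+\gamma}\|x_k-x_0\|^2.$$

Substitution gives both formulas. □

**2.2. Convergence rate for the values.** Put $b_k=\sum_{i=0}^{k-1}(i+\gamma)=\frac12k(k+2\gamma-1)$. The point of the next estimate is that $z$ need not be a minimizer.

**Proposition 2.2.** *Assume $(D)$, and suppose that steps $1,\dots,n-1$ are inertial. Then, for all $z\in\operatorname{dom}\Phi$,*

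$$
2\mu b_n\big(\Phi(x_n)-\Phi(z)\big)+Q_n(z)+(\gamma-2)\sum_{k=1}^n(k-1)\|v_k\|^2\le\gamma\|x_0-z\|^2,\tag{3}
$$

*where*

$$Q_n(z)=\gamma\|x_n-z\|^2+2(n-1)\langle x_n-z,v_n\rangle+\tfrac12n(n-1)\|v_n\|^2.$$

*Proof.* Write $\Phi_k=\Phi(x_k)$, which is finite for $k\ge1$. By $(D)$, we have $2\mu(\Phi_{k+1}-\Phi(z))\le\delta_k$. Summing Lemma 2.1 gives

$$
2\mu\sum_{k=1}^{n}(b_k-b_{k-1})(\Phi_k-\Phi(z))+P_n\le\gamma h_0+\sum_{k=1}^{n-1}(1+\alpha_k)(k-1)\|v_k\|^2 .
$$

The first sum equals $b_n(\Phi_n-\Phi(z))+\sum_{k=1}^{n-1}b_k(\Phi_k-\Phi_{k+1})$. Applying $(D)$ to the pair $(y_k,x_k)$ yields

$$2\mu(\Phi_k-\Phi_{k+1})\ge\|v_{k+1}\|^2-\alpha_k^2\|v_k\|^2.$$

Therefore

$$
2\mu b_n(\Phi_n-\Phi(z))+P_n+b_{n-1}\|v_n\|^2+\sum_{k=1}^{n-1}w_k\|v_k\|^2\le\gamma h_0,
$$

with $w_k=b_{k-1}-\alpha_k^2b_k-(1+\alpha_k)(k-1)$.

Since $2b_k\le(k+\gamma)(k+\gamma-1)$, we have $2\alpha_k^2b_k\le(k-1)(k-1-\alpha_k)$. Hence

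$$w_k\ge(k-1)\Big(\gamma-\frac32-\frac{\alpha_k}2\Big)\ge(\gamma-2)(k-1).$$

Finally, $P_n=\gamma h_n+(n-1)\big(2\langle x_n-z,v_n\rangle-\|v_n\|^2\big)$, so that

$$P_n+b_{n-1}\|v_n\|^2=Q_n(z)+(\gamma-2)(n-1)\|v_n\|^2 .\qquad\square$$

*Proof of Theorem 1.1(iii).* With $z=x_n$, inequality (3) is exactly $(T_n)$. By induction, every step is inertial. Next,

$$Q_n(z)\ge\tfrac12\|2(x_n-z)+(n-1)v_n\|^2\ge0.$$

Taking for $z$ the projection of $x_0$ onto $S$ in (3) gives the rate. □

**2.3. Boundedness and convergence rate of the velocities.** From now on $T$ is only nonexpansive. Fix $z\in S$, so that $\delta_k\ge0$, and set

$$R=\|x_0-z\|,\qquad\kappa=\frac{\alpha-1}{\alpha-5},\qquad L=(\kappa+1)R=\frac{2(\alpha-3)}{\alpha-5}R.$$

If $R=0$ the iterates are constant, so we assume $R>0$.

**Proposition 2.3.** *For all $k$, we have $\|x_k-z\|\le\kappa R$, $\|x_k-x_0\|\le L$ and $s_k\le\gamma L^2/(\alpha-3)$.*

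*Proof.* Lemma 2.1 gives $P_{k+1}\le\gamma R^2+2s_k$ for all $k\geq0$, by induction.

Suppose that $h_i\le\kappa^2R^2$ for all $i\le k$. Then $\|x_i-x_0\|\le L$ for these $i$. The test at the last inertial step $i\leq k$ gives $s_k\le\gamma L^2/(\alpha-3)$, and this is trivial if $k=0$. Consequently

$$\frac{P_{k+1}}\gamma\le R^2+\frac{2}{\alpha-3}(\kappa+1)^2R^2=\kappa^2R^2,$$

because $\kappa-1=2(\kappa+1)/(\alpha-3)$. By (2), $h_{k+1}\le\kappa^2R^2$. □

**Proposition 2.4.** *For all $k\ge1$, we have $\|v_k\|\le8\gamma L/k$ and $\|y_{k-1}-x_k\|\le9\gamma L/k$.*

*Proof.* Put $V_k=k\|v_k\|/(\gamma L)$. Clearly $V_1\le1$. If step $k\ge2$ is inertial, then $(T_k)$ gives $k^2\|v_k\|^2\le4\gamma L^2\le\gamma^2L^2$, so $V_k\le1$. For both kinds of step it follows that

$$\|y_k-x_k\|\le\frac{\gamma L}{k+\gamma}\qquad(k\ge0).\tag{4}$$

Nonexpansiveness gives $\|v_{k+1}\|\le\|y_k-y_{k-1}\|$. Together with (4), this yields

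$$V_{k+1}\le\frac{k+1}kV_k+2\qquad(k\geq1).\tag{5}$$

If steps $k-1$ and $k$ are both anchored, then

$$y_k-y_{k-1}=\frac{k-1}{k+\gamma-1}v_k+\frac{\gamma}{(k+\gamma)(k+\gamma-1)}(x_k-x_0),$$

and we get the better bound

$$V_{k+1}\le\frac{kV_k+1}{k+\gamma-1}\le\max\{V_k,1\}.\tag{6}$$

Let $j$ be an inertial step. By (5), $V_{j+1}\le4$ and $V_{j+2}\le8$. By (6), the bound 8 persists until the next inertial step, if there is one. This proves the first estimate. The second follows from the first and (4). □

Since $x_k=Ty_{k-1}$, we also have $\|x_k-Tx_k\|\le\|y_{k-1}-x_k\|$. Theorem 1.1(ii) is proved.

**2.4. Convergence of the iterates.**

*Proof of Theorem 1.1(i).* The bound is Proposition 2.3. By (ii) and Lemma A.1(a), all weak cluster points of $(x_k)$ lie in $S$. The sequence $(s_k)$ is nondecreasing and bounded, hence convergent.

Suppose first that only finitely many steps are anchored, and fix $z\in S$. By Lemma 2.1, $P_{k+1}-2s_k$ is eventually nonincreasing. Moreover, $P_{k+1}=\gamma h_{k+1}+k(h_{k+1}-h_k)$ is bounded, by Propositions 2.3 and 2.4. So $(P_k)$ converges. By (2) and Lemma A.2, $(h_k)$ converges. Opial's lemma gives weak convergence.

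Suppose now that infinitely many steps are anchored. Let $z$ be the projection of $x_0$ onto the closed convex set $S$. Since the weak cluster points lie in $S$, we have $\liminf\|x_k-x_0\|^2\ge h_0$. If $j=j(k)$ is the last anchored step not exceeding $k$, Lemma 2.1 gives

$$P_{k+1}\le\gamma\Big(h_0-\frac j{j+\gamma}\|x_j-x_0\|^2\Big)+2(s_k-s_j).$$

As $j(k)\to\infty$, we obtain $\limsup P_k\le0$. By (2) and Lemma A.2, $x_k\to z$ strongly. □

## 3. THE CASE $\alpha\le5$

We construct a divergent sequence that no finite number of steps distinguishes from a convex one.

**Proposition 3.1.** *Let $\dim\mathcal H=\infty$ and $1<\alpha\le5$. There is a maximally monotone operator $A$, having a zero, such that $(\mathrm{IPA})_\alpha$ started at $0$ satisfies:*

*(i) $\|x_k\|\to\infty$;*

*(ii) for each $n$, the points $x_0,\dots,x_n$ are also the iterates of $(\mathrm{IPA})_\alpha$ on some convex problem.*

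By rescaling the operators we may take $\mu=1$. Put $\gamma=\alpha-1\in\,]0,4]$. The letter $C$ denotes positive constants depending only on $\alpha$.

**3.1. A continuous trajectory.** Let $c(u)=e^{-\pi\gamma^2u^2/4}$. Let $E(s)\in L^2(\mathbb R)$ be the function $r\mapsto e^{-\pi\gamma^2(r-s)^2/2}$, normalized to have norm one. The curve $E$ is smooth, and $\langle E(s),E(s')\rangle=c(s-s')$. For $t>0$, define

$$X(t)=\int_0^{\log t}E(s)\,ds,\qquad G(t)=-\ddot X(t)-\frac\alpha t\dot X(t)=-\frac{E'(\log t)+\gamma E(\log t)}{t^2}.$$

**Lemma 3.2.** *We have $\|X(t)\|\to\infty$ as $t\to\infty$. For all $t,t'\ge1$,*

$$\langle G(t),X(t')-X(t)\rangle\le\frac\gamma{2t'^2}-\frac\gamma{2t^2},\qquad \langle G(t),X(t)\rangle\ge-\frac C{t^3}.\tag{7}$$

*Proof.* The first claim follows from $\|X(t)\|^2=\iint_{[0,\log t]^2}c(s-s')\,ds\,ds'$. Set

$$\chi(w)=e^{-\pi w^2/4}+\int_w^\infty e^{-\pi r^2/4}\,dr.$$

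Recall that $\int_0^\infty e^{-\pi r^2/4}dr=1$. With $u=\log(t'/t)$, we get

$$t^2\langle G(t),X(t')-X(t)\rangle=\int_0^u(c'-\gamma c)=\chi(\gamma u)-2.\tag{8}$$

Now

$$\chi(w)+2\chi'(w)=\int_w^\infty e^{-\pi r^2/4}dr-(1+\pi w)e^{-\pi w^2/4}.$$

The integral is at least $1$ for $w\le0$, and at most $e^{-\pi w^2/4}$ for $w\ge0$. Thus $e^{w/2}\chi(w)$ is maximal at $0$, which means that $\chi(w)\le2e^{-w/2}$. Since $\gamma/4\le1$, convexity of the exponential gives

$$\chi(\gamma u)-2\le2(e^{-\gamma u/2}-1)\le\frac\gamma2(e^{-2u}-1).$$

This is the first inequality in (7), and the only place where $\alpha\le5$ is used.

Finally, take $t'=1$ in (8) and use $\chi(w)\le2+e^{-\pi w^2/4}$. We obtain $t^2\langle G(t),X(t)\rangle\ge-c(\log t)\ge-C/t$. □

**3.2. Discretization.** Put $\hat x_0=0$ and $\hat x_k=X(k)$ for $k\ge1$. Let $\hat y_k$ be the extrapolated points formed from $(\hat x_k)$ as in $(\mathrm{IPA})_\alpha$. The discretization error is

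$$r_k=\hat y_{k-1}-\hat x_k-G(k)\qquad(k\ge1).$$

**Lemma 3.3.** *For all $i,l\ge1$,*

$$\|r_i\|\le Ci^{-3},\qquad|\langle r_{i+1}-r_i,\hat x_{l+1}-\hat x_l\rangle|\le Ci^{-7/2}l^{-3/2}.$$

*Proof.* Since $\alpha_{k-1}=1-\alpha/(k+\alpha-2)$, we have $r_k=(\mathcal RX)(k)$ for $k\ge3$, where

$$
\begin{aligned}
(\mathcal R\varphi)(t)={}&\int_0^1\!\!\int_0^1\big[\ddot\varphi(t)-\ddot\varphi(t-a-b)\big]\,da\,db\\
&+\frac{\alpha}{t+\alpha-2}\int_0^1\big[\dot\varphi(t)-\dot\varphi(t-1-a)\big]\,da+\frac{\alpha(\alpha-2)}{t(t+\alpha-2)}\dot\varphi(t).
\end{aligned}
$$

Let $q\in\{0,\frac12\}$, and suppose that $\|\varphi^{(m)}(t)\|\le Kt^{q-m}$ for $t\ge1$ and $1\le m\le4$. The mean value inequality then gives

$$\|\mathcal R\varphi(t)\|\le CKt^{q-3},\qquad\|(\mathcal R\varphi)'(t)\|\le CKt^{q-4}\qquad(t\ge3).\tag{9}$$

Each derivative of $E$ has constant norm. So (9) applies to $\varphi=X$ with $q=0$, which proves the first estimate.

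For $s\ge1$, let $\varphi_s(t)=\langle X(t),\dot X(s)\rangle$. Then $\dot\varphi_s(t)=c(\log(t/s))/(ts)$. The function $c$ and its first three derivatives are bounded in absolute value by $Ce^{u/2}$ on $\mathbb R$. Hence (9) applies to $\varphi_s$ with $q=\frac12$ and $K=Cs^{-3/2}$. For $i\ge3$, the second estimate follows from

$$\langle r_{i+1}-r_i,\hat x_{l+1}-\hat x_l\rangle=\int_l^{l+1}\!\!\int_i^{i+1}(\mathcal R\varphi_s)'(t)\,dt\,ds.$$

The vectors $r_1,r_2,r_3$ are fixed linear combinations of $X,\dot X,\ddot X$ at the times $1,2,3$. Since $\varphi_s(1)=0$, the same bounds on $\varphi_s$ cover $i=1,2$. □

**3.3. Proof of Proposition 3.1.** We add one coordinate to absorb the error. Define $\eta_0=0$, $\eta_1=1$ and

$$\eta_{k+1}=\eta_k+\alpha_k(\eta_k-\eta_{k-1})+(k+1)^{-5/2}.$$

For $l\ge1$,

$$\eta_{l+1}-\eta_l=\sum_{i=2}^{l+1}i^{-5/2}\prod_{j=i}^l\alpha_j,$$

and the product lies between $C^{-1}(i/l)^\alpha$ and $C(i/l)^\alpha$. The terms with $i\ge l/2$ show that $\eta_{l+1}-\eta_l\ge C^{-1}l^{-3/2}$. Since $\alpha>1$, summing first over $l$ shows that $\eta_k$ increases to a finite limit $\eta_\infty$.

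Identify $L^2(\mathbb R)\times\mathbb R$ with a closed subspace of $\mathcal H$. For a constant $N$ to be chosen, set

$$x_k=(\hat x_k,N\eta_k),\qquad q_k=(r_k,-Nk^{-5/2}),\qquad g_k=(G(k),0)+q_k .$$

By construction, the extrapolated points of $(x_k)$ satisfy

$$y_{k-1}=x_k+g_k\qquad(k\ge1).\tag{10}$$

*The data come from a convex function.* We have $i^{-5/2}-(i+1)^{-5/2}\ge C^{-1}i^{-7/2}$. By Lemma 3.3, for $N$ large,

$$\langle q_{i+1}-q_i,x_{l+1}-x_l\rangle\ge0\qquad\text{for all }i,l\ge1.\tag{11}$$

Put $\theta_k=\sum_{l=1}^{k-1}\langle q_l,x_{l+1}-x_l\rangle$. Then

$$
\theta_j-\theta_k-\langle q_k,x_j-x_k\rangle=
\begin{cases}\sum_{l=k}^{j-1}\langle q_l-q_k,x_{l+1}-x_l\rangle&(j\ge k),\\[1mm] \sum_{l=j}^{k-1}\langle q_k-q_l,x_{l+1}-x_l\rangle&(j<k),\end{cases}
$$

and both sums are nonnegative by (11). Adding (7), we find that $f_k=\theta_k+\gamma/(2k^2)$ satisfies

$$f_j\ge f_k+\langle g_k,x_j-x_k\rangle\qquad(j,k\ge1).\tag{12}$$

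For $n\geq1$, define

$$\Theta_n(x)=\max\Big\{\min_{1\leq k\le n}f_k,\ \max_{1\leq k\le n}\big[f_k+\langle g_k,x-x_k\rangle\big]\Big\}.$$

By (12), $\Theta_n(x_k)=f_k$ and $g_k\in\partial\Theta_n(x_k)$ for $1\le k\le n$. In particular, $\Theta_n$ attains its minimum. By (10), $x_k=\operatorname{prox}_{\Theta_n}(y_{k-1})$ for these $k$, which gives (ii).

*The data are compatible with a zero.* Let $z=(0,N(\eta_\infty+1))$. Using (7), Lemma 3.3 and $\|X(k)\|\le\log k$, we get, after increasing $N$ if necessary,

$$\langle g_k,x_k-z\rangle\ge-Ck^{-3}(1+\log k)+N^2k^{-5/2}\ge0\qquad(k\ge1).$$

Together with (12), this shows that $\{(x_k,g_k):k\ge1\}\cup\{(z,0)\}$ is monotone. Let $A$ be a maximally monotone extension. By (10), $(x_k)$ is the sequence generated by $(\mathrm{IPA})_\alpha$ for $A$. Lemma 3.2 gives (i). □

**3.4. Proof of Theorem 1.2.** For $\alpha>5$, use (SIPA).

Let $1<\alpha\le5$, and run any extension on the operator of Proposition 3.1. If it has produced $x_0,\dots,x_k$, its history coincides with its history on a convex problem. It must therefore choose the point $y_k$ of $(\mathrm{IPA})_\alpha$. By induction it generates the whole unbounded sequence.

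For $\alpha\le1$, the scheme diverges on a convex problem. Take a unit vector $e$, $\Phi(x)=\max\{0,-\langle e,x\rangle\}$ and $x_0=-2\mu e$. Then $x_2=0$, $v_2=\mu e$, and $v_{k+1}=\alpha_kv_k$ for $k\geq2$. Hence $\langle v_{k+1},e\rangle\ge\mu/k$. □

## 4. METHODS WITH PRESCRIBED PARAMETERS

Fix a method (1) with $x_0=0$. Put $\lambda_{k,k}=\mu_k$ and

$$\Lambda_k=\sum_{i=1}^k\lambda_{k,i}.$$

This is the displacement of $p_k$ under a constant unit force.

Call a sequence $(p_k,g_k)$ an *orbit* if $p_k=-\sum_{i\le k}\lambda_{k,i}g_i$ for all $k$. Since resolvents are single-valued, an orbit whose first $n$ terms lie in the graph of $A$ agrees with the method for $n$ steps.

We show that $\Lambda_k=\mathcal O(\sigma_k)$ prevents acceleration, and that each of $(U_1)$, $(U_2)$ forces this bound. Theorem 1.3 follows.

**4.1. Preliminary results.**

**Proposition 4.1.** *If $|\Lambda_k|\le C\sigma_k$ for all $k$, the conclusion of Theorem 1.3 holds.*

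*Proof.* Choose $k_j\uparrow\infty$ with $\sigma_{k_j}\varepsilon_{k_j}\le8^{-j}$, and put $\tau_j=2^{-j}/(2C\sigma_{k_j})$. With $(e_j)$ orthonormal, let

$$\Phi(x)=\sum_j\tau_j\big(2^{-j}-\langle x,e_j\rangle\big)_+ .$$

This function is convex and Lipschitz, and attains its minimum $0$ at $\sum_j2^{-j}e_j$. The method acts separately on each coordinate, and $\langle p_i,e_j\rangle=\tau_j\Lambda_i\le2^{-j-1}$ for $i\le k_j$. For these $i$,

$$\Phi(p_i)\ge\tau_j2^{-j-1}\ge\frac{2^j}{4C}\,\varepsilon_{k_j}.\qquad\square$$

The next lemma provides an operator with a small domain that keeps one coordinate at rest for $n$ steps. We write $N_Q$ for the normal cone operator of a closed convex set $Q$.

**Lemma 4.2.** *Let $n\ge1$, $\tau>0$ and $r=5\sqrt{\tau\sigma_n}$. There exist a vector $a\in\mathbb R^{n+1}$ and a maximally monotone operator $B$ on $\mathbb R^{n+1}$, with domain in the ball $\mathbb B=\{\|x\|\le r\}$, such that:*

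*(i) the method applied to $B$ satisfies $\langle a,p_k\rangle=0$ for $k\le n$;*

*(ii) for each $\vartheta\in[0,\tau]$, the inclusion $0\in Bx+\vartheta a$ has a unique solution, and it satisfies $\langle a,x\rangle=4$.*

*Proof.* Let $\beta=2\sqrt\tau$, and let $E_k$ be the span of the first $k$ basis vectors. For $w\in\mathbb R^{n+1}$, let $K_w$ be the skew matrix with entries $\operatorname{sgn}(i-l)w_iw_l$. Let $B_w$ be the inverse of the map $b\mapsto\beta w+K_wb$. It is maximally monotone, and $\beta w$ is a zero.

*Claim.* If $w_k>0$ and $y\in E_{k-1}$, then $J_{w_k^2B_w}(y)$ lies in $E_k$. It depends only on $y,w_1,\dots,w_k$, and does so continuously.

Indeed, this point is $y-w_k^2b$, where $\beta w+(K_w+w_k^2I)b=y$. The first $k$ rows of this system have a unique solution $b\in E_k$. For this $b$, each row $l\ge k$ reads $w_l(\beta+\langle w,b\rangle)=0$. So row $k$ implies all later rows, and the claim follows.

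We choose $w_k\in\,]0,\sqrt{\mu_k}]$ and $p_k,g_k\in E_k$ recursively for $k\le n$. The earlier choices determine $y_k\in E_{k-1}$ by (1). For $\theta\in\,]0,1]$, put $w_k=\sqrt{\theta\mu_k}$ and $p(\theta)=J_{\theta\mu_kB_w}(\theta y_k)$. By the claim, we may compute this point with $w_l=0$ for $l>k$. Nonexpansiveness then gives

$$\|p(\theta)\|\le\theta\|y_k\|+2\beta\sqrt{\sigma_n}=\theta\|y_k\|+\tfrac45r.$$

Take $\theta=1$ if $\|p(1)\|\le r$. Otherwise, take $\theta$ with $\|p(\theta)\|=r$. In both cases, $p_k=p(\theta)$ satisfies

$$g_k=\frac{y_k-p_k}{\mu_k}\in B_wp_k+\frac{1-\theta}{\theta\mu_k}p_k\subset(B_w+N_{\mathbb B})p_k.$$

Finally, set $w_{n+1}=\sqrt{\sigma_n}$, $B=B_w+N_{\mathbb B}$ and $a=4e_{n+1}/(\beta w_{n+1})$. Since $\|\beta w\|<r$, the operator $B$ is maximally monotone by Lemma A.1(c). Property (i) holds by construction.

The only solution of $0\in B_wx+\vartheta a$ is given by $x_i=(\beta+4\vartheta/\beta)w_i$ for $i\le n$, and $x_{n+1}=\beta w_{n+1}$. It satisfies $\langle a,x\rangle=4$ and $\|x\|^2\le20\tau\sigma_n<r^2$. Any other solution $x'$ of the inclusion in (ii) would satisfy $\|x'\|=r$ and $-\vartheta a-\nu x'\in B_wx'$ for some $\nu>0$. Monotonicity would give $\langle x',x'-x\rangle\le0$, which is impossible. □

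We now couple $B$ to a scalar variable $t\in Y=[-1,1]$. Given a sign $\epsilon=\pm1$, put

$$\omega(x,t)=\min\{1,(\langle a,x\rangle+\epsilon t-1)_+\},$$

$$
M(x,t)=\big(Bx+\tau\omega(x,t)a\big)\times\big(N_Y(t)-\epsilon\tau(1-\omega(x,t))\big).\tag{13}
$$

This is the sum of $B\times N_Y$ and the gradient of a $\mathcal C^1$ convex function, so $M$ is maximally monotone. By Lemma 4.2(ii),

$$\operatorname{zer}M=\{\xi\}\times Y,\qquad\text{where }\|\xi\|\le r,\quad\langle a,\xi\rangle=4.\tag{14}$$

On the other hand, $\omega(x,t)=0$ whenever $\langle a,x\rangle=0$ and $t\in Y$. By Lemma 4.2(i), during the first $n$ steps the variable $t$ therefore sees only the operator $N_Y-\epsilon\tau$. This remains true if arbitrary constants are added to the scalar component of $M$ at each step.

**4.2. Bounded iterates.**

**Proposition 4.3.** *Condition $(U_1)$ implies $\Lambda_k=\mathcal O(\sigma_k)$.*

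*Proof.* Otherwise, for each $j$ there is $n_j$ with

$$|\Lambda_{n_j}|=\max_{k\le n_j}|\Lambda_k|\ge j^4\sigma_{n_j}.$$

Form (13) with $n=n_j$, $\tau=1/|\Lambda_{n_j}|$ and $\epsilon=1$. The scalar component of the orbit is $\tau\Lambda_k$ for $k\le n_j$, so it has absolute value one at $k=n_j$. By (14), the operator has a zero of norm at most $5/j^2$.

Dilate its graph by the factor $j$, and take the Hilbert direct sum over $j$. The zeros now have norms at most $5/j$, so they form a square-summable family. The sum is thus maximally monotone and has a zero, and its resolvents act blockwise. Embed it in $\mathcal H$, with the zero operator on the orthogonal complement. Then $\|p_{n_j}\|\ge j$, contradicting $(U_1)$. □

**4.3. Compact domains.** Here $(p_k)$ is automatically bounded, and we make one coordinate oscillate.

**Proposition 4.4.** *Condition $(U_2)$ implies $\Lambda_k=\mathcal O(\sigma_k)$.*

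*Proof.* Assume $(U_2)$ and $\limsup\Lambda_k/\sigma_k=\infty$.

*Step 1: setting up the induction.* For each real sequence $F$, there is a unique scalar orbit $(t_k,F_k+\nu_k)$ with $\nu_k\in N_Y(t_k)$, because each step is a projection onto $Y$. We write $t=t[F]$. Both $t_k$ and $\nu_k$ depend continuously on $F_1,\dots,F_k$.

A *block* consists of an orbit $(p_k,g_k)$ in a Euclidean space, a point $\xi$ of that space, and a finitely supported real sequence $f$. Put $(p_\infty,g_\infty,f_\infty)=(\xi,0,0)$. A sequence $t\in Y^{\mathbb N}$ is *compatible* with the block if

$$\langle g_k-g_i,p_k-p_i\rangle+(f_k-f_i)(t_k-t_i)\ge0\tag{15}$$

for all $i,k\in\mathbb N\cup\{\infty\}$ and every choice of $t_\infty\in Y$.

We construct blocks indexed by $j\geq1$, and integers $k_j>j$. Writing $F^j=f^1+\dots+f^j$ and $t^j=t[F^j]$, we require:

- (a) $\|p^j_k\|\le2^{-j}$ and $|f^j_k|\le2^{-j}$ for all $k$;
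- (b) $t^j_{k_j}=(-1)^j$, and $|t^j_{k_l}-t^{j-1}_{k_l}|\le2^{-j}$ for $l<j$;
- (c) every sequence in some neighborhood $W_j$ of $t^j$, for the product topology of $Y^{\mathbb N}$, is compatible with blocks $1,\dots,j$.

Start with $F^0=0$ and $W_0=Y^{\mathbb N}$.

*Step 2: reaching an endpoint.* Let $\epsilon=(-1)^j$, and choose $m\ge j$ such that $F^{j-1}_k=0$ for $k>m$. Consider $t=t[F^{j-1}-\epsilon\tau]$ for $\tau\in[0,1]$. Since $\sup_k\lambda_{k,i}<\infty$, there is $C_j$ such that

$$\Big|\sum_{i\le m}\lambda_{k,i}(F_i^{j-1}+\nu_i)\Big|\le C_j\qquad(k>m,\ \tau\in[0,1]).$$

Take $n>m$ and $\tau=(C_j+1)/\Lambda_n$. By the choice of $n$, we can make $\tau\sigma_n$, and hence $\tau$, as small as we wish.

Suppose that $\epsilon t_k<1$ for all $m<k\le n$. Then $\epsilon\nu_k\le0$ for these $k$. As the coefficients are nonnegative, $\epsilon t_n\ge\tau\Lambda_n-C_j=1$, a contradiction. So $t_{k_j}=\epsilon$ for some $k_j\in\,]m,n]$.

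Form $M$ from $(n,\tau,\epsilon)$, and run the method with the operator $M+(0,F_k^{j-1})$ at step $k$. Let $(p_k^j,g_k^j)$ be the vector part of the orbit, $t_k^j$ the scalar position, and $\xi_j$ the point in (14). Set

$$\omega_k=\omega(p_k^j,t_k^j),\qquad f_k^j=-\epsilon\tau(1-\omega_k).$$

Then $t^j=t[F^j]$ and $|f_k^j|\le\tau$. Moreover $f^j_k=-\epsilon\tau$ for $k\le n$, so $t^j_{k_j}=\epsilon$. If $\tau\sigma_n$ is small enough, (a) and (b) hold and $t^j\in W_{j-1}$.

*Step 3: $f^j$ has finite support.* Consider the joint orbit with positions $(p_k^1,\dots,p_k^j,t_k^j)$. Adjoin to it all pairs

$$\big((\xi_1,\dots,\xi_{j-1},u),\,(0,\dots,0,u^*)\big),\qquad u^*\in Mu.$$

The resulting set is monotone: add (15) for the earlier blocks to the monotonicity inequality for $M$. Its domain is bounded and finite-dimensional. By Lemma A.1(d), it has a maximally monotone extension on $\mathcal H$ with relatively compact domain.

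By $(U_2)$, the positions converge to a zero of this extension. Testing that zero against the adjoined pairs, and using the maximality of $M$, shows that $\lim_k(p_k^j,t_k^j)\in\operatorname{zer}M$. By (14), there is $m'$ such that $\langle a,p_k^j\rangle\ge3$ for $k>m'$. For these $k$, we have $\omega_k=1$ and $f_k^j=0$.

*Step 4: property (c).* Set $\omega_\infty=1$. For any sequence $t$, put $u_k=\langle a,p_k^j\rangle+\epsilon t_k-1$. By monotonicity of $B$, the left-hand side of (15) for block $j$ is at least $\tau(\omega_k-\omega_i)(u_k-u_i)$. It therefore suffices that $\omega_k>\omega_i$ imply $u_k\ge u_i$.

If $\omega_k>\omega_i$, then $i\le m'$. When $k\le m'$, we have $u_k>u_i$ at $t=t^j$. When $m'<k\le\infty$, we have $u_k\ge1$ for every $t$, while $u_i<1$ at $t=t^j$. Only finitely many strict inequalities are involved, and they persist near $t^j$. Intersecting with the interior of $W_{j-1}$, which contains $t^j$ for $\tau$ small, gives $W_j$.

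*Step 5: conclusion.* Let $F=\sum_jf^j$ and $t=t[F]$. Then $t^j\to t$ pointwise, so $t$ is compatible with every block. By (b), $|t_{k_j}-(-1)^j|\le2^{-j}$.

Each $g_k^j$ is a linear combination of $p_1^j,\dots,p_k^j$ with coefficients independent of $j$. By (a), the blocks and the scalar orbit therefore combine into an orbit in the Hilbert direct sum, which we embed in $\mathcal H$. Summing (15) over $j$ and using the monotonicity of $N_Y$ shows that this orbit is a monotone set.

Its positions lie in the compact convex set $Y\times\prod_j\{\|x\|\le2^{-j}\}$. Lemma A.1(d) gives a maximally monotone extension with domain in this set. For that operator the coordinate $t_k$ does not converge, contradicting $(U_2)$. □

## 5. APPLICATION TO PARTICULAR CLASSES OF ALGORITHMS

**5.1. The algorithm (RIPA).** With $x_1=x_0$, (RIPA) has the form (1), where

$$\lambda_{k,i}=\rho_i\mu_i\big(1+\alpha_{i+1}+\dots+\alpha_{i+1}\cdots\alpha_k\big)\qquad(i<k).$$

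For $\alpha_k\ge0$ and $\rho_k>0$, the conditions on the coefficients in $(U_2)$ follow from the standing assumption $(K_0)$ of [3], namely $\sum_{l\ge k}\prod_{j=k}^l\alpha_j<\infty$ for all $k$.

**Corollary 5.1.** *Let $\dim\mathcal H=\infty$, $\alpha_k\in[0,1]$ and $\rho_k,\mu_k>0$. Suppose that the iterates of* (RIPA) *are bounded for every maximally monotone operator having a zero. Suppose also that*

$$\Phi(\operatorname{prox}_{\mu_k\Phi}(x_k))-\min\Phi=\mathcal O(\varepsilon_k)$$

*on every convex problem, where $\varepsilon_k>0$. Then $\liminf\sigma_k\varepsilon_k>0$. In particular, the rate $\mathcal O(1/k^2)$ is impossible with bounded $(\mu_k)$.*

*Proof.* If $(x_k)$ is bounded, so are $(y_k)$ and $(p_k)$. Hence $(U_1)$ holds and $\Lambda_k=\mathcal O(\sigma_k)$.

Suppose that $\liminf\sigma_k\varepsilon_k=0$, and take the function of Proposition 4.1. For $i\le k_j$, the velocity in the direction $e_j$ is nonnegative, so $\langle x_i,e_j\rangle\le\langle y_i,e_j\rangle$. Scalar proximal maps are nondecreasing. The lower bound for $\Phi(p_i)$ therefore also holds at $\operatorname{prox}_{\mu_i\Phi}(x_i)$, a contradiction. □

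**5.2. Forward-backward splitting.** Let $B:\mathcal H\to\mathcal H$ be $\mu$-cocoercive, and take $T=J_{\mu A}\circ(I-\mu B)$.

**Corollary 5.2.** *Let $\alpha>5$ and $\operatorname{zer}(A+B)\ne\emptyset$. Then* (SIPA) *converges weakly to a zero of $A+B$, and $d(0,(A+B)x_k)=\mathcal O(1/k)$. If $A=\partial\Psi$ and $B=\nabla f$, its iterates are exactly those of FISTA in the form of* [15].

*Proof.* Both $I-\mu B$ and $T$ are nonexpansive, and $\operatorname{Fix}T=\operatorname{zer}(A+B)$. The vector

$$\tfrac1\mu\big[(I-\mu B)y_{k-1}-(I-\mu B)x_k\big]$$

belongs to $(A+B)x_k$ and has norm at most $\|y_{k-1}-x_k\|/\mu$. Apply Theorem 1.1. □

Figure 1 compares the algorithms.

| Algorithm | Proximal parameter | Maximally monotone operators | Convex values |
|---|---|---|---|
| Proximal point | fixed | convergence, residual $\mathcal O(k^{-1/2})$ | $\mathcal O(1/k)$ |
| Halpern iteration | fixed | convergence, residual $\mathcal O(1/k)$ | no better than $1/k$ |
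| $(\mathrm{IPA})_\alpha$, $\alpha\ge3$ | fixed | may diverge | $\mathcal O(1/k^2)$ |
| (RIPA) as in [3, Corollary 3.4] | at least $ck^2$ | convergence | $\mathcal O(1/k^2)$ |
| (SIPA), $\alpha>5$ | fixed | convergence, residual $\mathcal O(1/k)$ | $\mathcal O(1/k^2)$ |

*Figure 1: Worst-case guarantees.*

**Remark 5.3.** The counterexamples in Propositions 3.1, 4.3 and 4.4 are infinite-dimensional. We do not know the critical value of $\alpha$, or the best rate of a convergent prescribed method, in a space of fixed finite dimension $d\ge2$.

## APPENDIX A. AUXILIARY RESULTS

The following facts are classical, see [9, 12].

**Lemma A.1.**

*(a) (Demiclosedness.) If $T$ is nonexpansive, $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$, then $Tx=x$.*

*(b) (Opial.) Let $S\ne\emptyset$. Suppose that $\lim\|x_k-z\|$ exists for all $z\in S$, and that all weak sequential cluster points of $(x_k)$ lie in $S$. Then $(x_k)$ converges weakly to a point of $S$.*

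*(c) (Rockafellar.) The sum of two maximally monotone operators is maximally monotone if the domain of one meets the interior of the domain of the other.*

*(d) (Debrunner–Flor.) A monotone operator with nonempty graph has a maximally monotone extension whose domain lies in the closed convex hull of the original domain.*

**Lemma A.2.** *Let $a_{k+1}=(1-\beta_k)a_k+\beta_kc_k$, where $\beta_k\in[0,1]$ and $\sum\beta_k=\infty$. Then*

$$\liminf c_k\le\liminf a_k\le\limsup a_k\le\limsup c_k.$$

*Proof.* If $c_k\le c$ for $k\ge k_0$, then

$$(a_{k+1}-c)_+\le(a_{k_0}-c)_+\prod_{i=k_0}^k(1-\beta_i)\to0.$$

The lower bound follows by changing signs. □
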